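# The Price of Ablation in Linear Ensembles of Diffusion Denoisers

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoded ensemble removes a training point from a diffusion model by dropping the members that saw it. About $\log N$ members suffice to do this for each of $N$ points, but every removal also disturbs the contributions of the other points. We determine how small this disturbance can be made. We consider i.i.d. data, squared error, and ensembles that combine $n\le N$ bounded members with data-independent weights. The code and the training procedure are arbitrary. For every such ensemble, one learner on $N-\lfloor N/n\rfloor$ points does at least as well as the worst single-point ablation, for all data distributions at once. When $n$ divides $N$, ordinary $n$-fold splitting is therefore exactly optimal for the worst ablated point. We also show that the mean squared effect of an ablation is at least $N/n$ times the resampling influence of a point on the symmetrized ensemble. Finally, we give nearly matching upper and lower bounds for removing $k$ points at once from learners with interactions of bounded order. The results concern denoisers, and not the nonlinear map from denoisers to samples.

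## 1 Introduction

The direct way to measure what a training point contributes to a diffusion model is to train again without it. Doing so for all $N$ points is rarely affordable. Dai and Gifford [1] instead train $n$ denoisers on overlapping splits and average them. To remove a point, they drop every member that saw it. A constant-weight code ensures that each other point is still seen by some member, with $n$ only about $\log_2N$.

The removal is exact, but it changes the weight of the remaining data. Theorem 2 of [1] shows that perfectly even weights require $N$ members. That paper leaves open the design of codes that minimize the unintended effects of ablation.

We solve this problem for the squared error of the denoiser under i.i.d. data. The answer does not change if we also allow arbitrary training procedures and arbitrary real weights that do not depend on the data: at its worst point, an ensemble of $n$ members pays for ablating one point as if it had deleted $\lfloor N/n\rfloor$.

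### 1.1 Related work

The closest work is [1] and its continuation [2]. Theorem 1 of [1] bounds the bias of an encoded ensemble over the random code, but not the error of a given ensemble. Theorem 2 of [1], a form of Fisher's inequality, concerns only exact balance. For additive learners, an approximate version follows from the trace–rank inequality, as in Alon [3]. Our bounds cover learners with arbitrary interactions among training points.

Sharded and coded training were proposed to make retraining cheap [4, 5]. Murata et al. [6] obtain exact counterfactuals with one component per source. Radić et al. [7] bound the information that an unlearning algorithm must retain. These works do not give the optimal error for a prescribed number of members, and we know of no earlier result that does.

Several of our tools are classical. We use the Hoeffding decomposition [8, 9] and Halmos's symmetrization of unbiased estimators [10]. Passing to a densest subset is standard in matroid theory [11]. The one-step projection identity in Lemma 1 also drives the analysis of the randomized Kaczmarz method [12]. Lemma 2 extends the trace–rank argument, and its binomial coefficient is the one in Bollobás's set-pair inequality [13].

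### 1.2 Our Contributions

For i.i.d. data, squared error, bounded members and data-independent weights, we prove the following:

1. When $n$ divides $N$, every $n$-member ensemble is dominated, at its worst ablated point, by an $n$-fold ensemble. One such ensemble works for all data distributions and all symmetric targets (Theorem 1).
2. In mean square, ablation effects are at least $N/n$ times the resampling influence on the symmetrized ensemble (Theorem 2).
3. Consider removing a uniformly random set of $k$ points from a symmetric learner of order $L$. For $2kL/N\le\varepsilon\le1/2$, relative error $\varepsilon$ requires $\binom{k+L}{k}/\varepsilon$ members in the worst case, up to a factor $O(\sqrt{\min(k,L)})$. Random overlapping splits attain the upper bound (Theorems 2 and 3).

## 2 Methods

### 2.1 Preliminaries

This subsection fixes notation. All lemmas and theorems are proved in Appendix A.

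Write $[N]=\{1,\dots,N\}$, and write $\operatorname{avg}$ for a uniform average. The training points $X_1,\dots,X_N$ are drawn independently from a distribution $P$ on a measurable space $\Omega$. Models lie in a real separable Hilbert space $\mathcal H$, such as an $L^2$ space of denoisers.

A *learner on $m$ points* is a bounded measurable map $g:\Omega^m\to\mathcal H$. If $m<N$, it is applied to the first $m$ points. We use the norm $\|g\|^2=\mathbb E\|g(X)\|_{\mathcal H}^2$ and its inner product. Training seeds are accommodated by replacing $\mathcal H$ with $L^2(\text{seeds};\mathcal H)$.

A learner is *symmetric* if it does not depend on the order of its inputs. The operator $\operatorname{Sym}$ averages over all orders of the $N$ points, and is the orthogonal projection onto symmetric functions. A *target* is a symmetric learner on $N$ points.

Let $E_j$ integrate out coordinate $j$ under $P$. For $S\subseteq[N]$, set

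$$Q_S=\prod_{j\in S}(1-E_j)\prod_{j\notin S}E_j .$$

We use two standard facts about this decomposition [8, 9].

- **(H1)** Pointwise on $\Omega^N$, $g=\sum_SQ_Sg$. The term $Q_Sg$ depends only on $x_S$ and has mean zero in each of those coordinates. It vanishes if $g$ ignores some coordinate in $S$.
- **(H2)** The $Q_S$ are orthogonal projections with mutually orthogonal ranges.

Put $W_\ell(g)=\sum_{|S|=\ell}\|Q_Sg\|^2$, so that $\operatorname{Var}g=\sum_{\ell\ge1}W_\ell(g)$. We say that $g$ has *order at most $L$* if $W_\ell(g)=0$ for all $\ell>L$. The *resampling influence* is

$$\operatorname{Inf}(g)=\operatorname{avg}_i\|g-E_ig\|^2=\frac1N\sum_\ell \ell\,W_\ell(g).$$

It is half the mean squared change caused by redrawing one random training point and retraining.

### 2.2 We allow any code, any training procedure and any fixed weights

**Definition.** A *$k$-ablatable ensemble with $n$ members* consists of learners $g_1,\dots,g_n$ on $N$ points and a vector $v_D\in\mathbb R^n$ for each $k$-set $D\subseteq[N]$, such that

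$$Y_D=\sum_{t=1}^n v_{D,t}\,g_t$$

does not depend on the coordinates in $D$. For $k=1$ we write $v_i$ and $Y_i$.

Once its code is fixed, an encoded ensemble with bounded denoisers is 1-ablatable. Member $t$ is trained on a split $T_t$, and $v_i$ is uniform on $\{t:i\notin T_t\}$. The definition also allows unequal or negative weights, and removal by cancellation between members.

The simplest example is the *$n$-fold ensemble*. Divide $[N]$ into $n$ equal folds, and train member $t$ on everything outside fold $t$. To ablate $i$, keep only the member that omits the fold of $i$.

Two kinds of target are of interest. If $F$ is a model trained on all the data, then $\|Y_D-F\|^2$ measures how far ablation moves us from that model. If $F$ is the optimal denoiser for $P$, which is a constant learner, and $\mathcal H$ carries the norm of the denoising objective, then $\|Y_D-F\|^2$ is the expected excess denoising loss.

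### 2.3 Two matrix inequalities limit what can survive ablation

An interaction among the points of $S$ must be absent from $Y_i$ for every $i\in S$. Its coefficients across ablations thus form a vector that vanishes on $S$ and lies in a fixed space of dimension at most $n$. To preserve the interaction, this vector should be close to all-ones. The first lemma shows that folds do this best.

**Lemma 1.** *Let $v_1,\dots,v_N\in\mathbb R^n$, let $b\ge1$ be an integer, and let $I\subseteq[N]$ satisfy $|I|\ge bn$. There is a nonempty $A\subseteq I$ with the following property. For $S\subseteq[N]$, let*

$$U_S=\big\{(\langle v_i,c\rangle)_{i\in A}:\ c\in\mathbb R^n,\ \langle v_i,c\rangle=0\text{ for all }i\in S\cap A\big\}.$$

*Let $r(S)$ be the squared Euclidean length of the projection of $\mathbf 1\in\mathbb R^A$ onto $U_S$. Then $U_S=\{0\}$ when $|S|>N-b$, and for every $\ell$,*

$$\sum_{|S|=\ell}r(S)\le|A|\binom{N-b}{\ell}.$$

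For $n$ folds of size $b$ and $A=[N]$, equality holds for every $\ell$.

The second lemma handles the removal of several points. For $k,\ell\ge1$, define

$$\gamma(k,\ell)=\Bigg(\sum_{j=1}^{\min(k,\ell)}\sqrt{\binom kj\binom \ell j}\Bigg)^2 .$$

Then $\gamma(1,\ell)=\ell$ and $\gamma(k,k)=(2^k-1)^2$. Vandermonde's identity gives $\gamma(k,\ell)\ge\binom{k+\ell}{k}-1$.

**Lemma 2.** *Let $M(D,S)$ be a real matrix of rank at most $n$, indexed by the $k$-subsets $D$ and $\ell$-subsets $S$ of $[N]$. Suppose that $M(D,S)=0$ whenever $D\cap S\ne\emptyset$. Put $M^\circ(D,S)=M(D,S)-\operatorname{avg}_{D'}M(D',S)$. Then*

$$\operatorname{avg}_{D,S}M^\circ(D,S)^2\ge\frac{\gamma(k,\ell)}{n}\big(\operatorname{avg}_{D,S}M(D,S)\big)^2 .$$

## 3 Results

### 3.1 The worst single-point ablation costs as much as deleting a fold

The smallest error with which a target $F$ can be approximated from $N-b$ of the points is

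$$\Delta_F(b)=\|F-E_{N-b+1}\cdots E_NF\|^2=\sum_\ell\Bigg(1-\frac{\binom{N-b}{\ell}}{\binom N\ell}\Bigg)W_\ell(F).$$

One might hope that a good code brings every ablation close to $\Delta_F(1)$. In fact no code improves on $\Delta_F(\lfloor N/n\rfloor)$.

**Theorem 1.** *Consider a 1-ablatable ensemble with $n$ members, and an integer $b$ with $1\le b\le N/n$.*

1. *For each $I\subseteq[N]$ with $|I|\ge bn$, there are a nonempty $A\subseteq I$ and a symmetric learner $Z$ on $N-b$ points such that, for every $P$ and every target $F$,*
$$\|Z-F\|^2\le\operatorname{avg}_{i\in A}\|Y_i-F\|^2 .$$
2. *For every $P$ and $F$, fewer than $bn$ points $i$ satisfy $\|Y_i-F\|^2<\Delta_F(b)$.*
3. *If $N=bn$, then for every $P$ and $F$, the minimum of $\max_i\|Y_i-F\|^2$ over all 1-ablatable ensembles with $n$ members is exactly $\Delta_F(b)$. An $n$-fold ensemble attains it.*

The learner $Z$ is a finite linear combination of values of the members. It is chosen without reference to $P$, $F$ or the norm on $\mathcal H$. When $N=bn$, training $Z$ on the complement of each fold therefore gives an ensemble whose worst-point denoising loss is no larger than that of the original, whatever the data distribution.

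The second statement shows that the loss is widespread. The CelebA ensemble of [1] has $N=202599$ and $n=24$. With these parameters, any ensemble has a point whose ablation costs at least $\Delta_F(8441)$, and more than half of its ablations cost at least $\Delta_F(4220)$.

Small splits can be far from optimal for a general target. If each member sees at most $pN$ points, then at most a fraction $np^\ell$ of the $\ell$-sets lie inside a split. By (H1), every ablation then has error at least $(1-np^\ell)W_\ell(F)$. Folds lose at most a fraction $\ell/n$ of $W_\ell(F)$.

### 3.2 Ablation effects exceed resampling influence by a factor of $N/n$

Attribution compares an ablated ensemble with the full ensemble, which need not be symmetric. For this comparison, let

$$\bar Y=\operatorname{avg}_DY_D,\qquad G=\operatorname{Sym}\bar Y .$$

Thus $G$ is what the ablated ensemble learns on average when the codewords are permuted among the points.

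**Theorem 2.** *For every $k$-ablatable ensemble with $n$ members and every $P$, the following hold.*

1. *For every learner $Y_0$, and in particular for the unablated ensemble,*
$$\operatorname{avg}_D\|Y_D-Y_0\|^2\ge\frac1n\sum_{\ell\ge1}\gamma(k,\ell)\,W_\ell(G).$$
2. *For every target $F$,*
$$\operatorname{avg}_D\|Y_D-F\|^2\ge\sum_{\ell\ge1}\frac{\gamma(k,\ell)}{n+\gamma(k,\ell)}\,W_\ell(F).$$

For $k=1$, the first statement reads

$$\operatorname{avg}_i\|Y_i-Y_0\|^2\ge\frac Nn\operatorname{Inf}(G).$$

For a random code we may average both sides and, by convexity, replace $G$ with its expectation. The factor is sharp up to $n/(n-1)$. For folds applied to a sample mean with per-point variance $\sigma^2$, the two sides are $\sigma^2/(N(n-1))$ and $\sigma^2/(Nn)$.

Since $\min(1,\ell/n)\le2\ell/(n+\ell)$, the second statement shows that folds are also within a factor of two of optimal on average over all points.

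The second statement recovers Theorem 2 of [1], up to one member, as an extreme case. Suppose that each point lies in $z_1$ splits and each pair lies in $z_2<z_1$ splits. Take uniform signs as data and let $g_t=\sum_{j\in T_t}x_j$. Rescaling the sum of the surviving members gives $Y_i=\sum_{j\ne i}x_j$. With $F=\sum_jx_j$, the bound becomes $1\ge N/(n+1)$.

### 3.3 Overlapping splits are nearly optimal for removing several points

Folds extend poorly to $k\ge2$. Training one member for each choice of $k$ folds discards a fraction of order $n^{-1/k}$ of the data, for fixed $k$. Random splits do better.

**Theorem 3.** *Fix $P$, integers $n,L\ge1$ and $1\le k\le N$, and a target $F$ of order at most $L$. Put*

$$\beta(k,L)=\frac{(k+L)^{k+L}}{k^kL^L}.$$

*There is a $k$-ablatable ensemble with $n$ members, in which $Y_D$ is the plain average of the members that saw no point of $D$, such that*

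$$\operatorname{avg}_D\|Y_D-F\|^2\le\Big(\frac{kL}{N}+\frac{\beta(k,L)}{n}\Big)\operatorname{Var}F .$$

*Moreover, $\beta(k,L)\le\sqrt{8\min(k,L)}\binom{k+L}{k}\le6\sqrt{\min(k,L)}\,\gamma(k,L)$.*

Suppose that we want average error at most $\varepsilon\operatorname{Var}F$, where $2kL/N\le\varepsilon\le1/2$. Then $\lceil2\beta(k,L)/\varepsilon\rceil$ members suffice. By Theorem 2, $\gamma(k,L)/(2\varepsilon)$ members are necessary when $\operatorname{Var}F=W_L(F)>0$. An example of such a target is the $L$th elementary symmetric polynomial of uniform signs.

When $k=L$, the construction includes each point in a split with probability $1/2$, the density used in [1]. The constants in the upper and lower bounds are then $4^k$ and $(2^k-1)^2$, whose ratio tends to one.

## 4 Discussion

Logarithmically many members make every point removable, but they do not make the removal accurate. For one point, the best worst-case accuracy is that of ordinary folds, and it matches retraining only as $n$ approaches $N$. For several points, overlapping splits are nearly optimal, and the required number of members is governed by the order of interaction in the learner.

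### 4.1 Limitations and Future work

Our bounds concern denoisers. They also hold for any fixed bounded linear image of the denoiser, such as a linearization of the sampler around a data-independent model. We do not prove them for exact generated samples.

Linearity cannot simply be dropped. Let the data be bits equal to one with probability $1/N$, and let $F$ be their maximum. Let each member of an encoded ensemble output the maximum over its split. The maximum over the surviving members is then exactly $\max_{j\ne i}x_j$, which has error at most $1/N$ with $O(\log N)$ members. Since $W_1(F)\to e^{-2}$, Theorem 2 gives error $\Omega(1/n)$ for every linear ensemble.

Squared error is also not the only criterion. Folds assign the same counterfactual to all points of a fold, so a code remains useful for locating a single dominant point. Folds also lack the property in [1] that every other point is still seen after an ablation. Adding $O(\log N)$ coded members with a small weight restores this property, at an arbitrarily small increase in error.

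We make no claim that the optimal members are cheap to compute. Those in Theorem 1(3) and Theorem 3 also depend on $P$. The factor $\sqrt{\min(k,L)}$ between Theorems 2 and 3 remains open.

### 4.2 Statement on Broader Impact

Ablation scores may be offered as evidence about credit for training data. Under our assumptions, a small ensemble's denoiser changes under ablation by much more than the resampling influence of a typical point. The size of that change should therefore not be read as the size of the point's own contribution.

## Appendix

## A Proofs

### A.1 Lemma 1

For $B\subseteq I$, let $\rho(B)$ be the rank of $\{v_i:i\in B\}$. Choose $A\subseteq I$ to maximize $|A|-b\rho(A)$. The empty set has value zero and $I$ has nonnegative value, so we may take $A$ nonempty. We have $b\rho(A)\le|A|$.

**Every $U_S$ has large support.** Write $d(S)=\dim U_S$. Let $C(S)\subseteq A\setminus S$ be the set of coordinates at which some vector of $U_S$ is nonzero, and put $B=A\setminus C(S)$.

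The space $U_\emptyset$ has dimension $\rho(A)$. Restricting it to $B$ is a linear map of rank $\rho(B)$ whose kernel contains $U_S$. Hence $\rho(A)-\rho(B)\ge d(S)$. The maximality of $A$ now gives

$$N-|S|\ge|C(S)|=|A|-|B|\ge b\big(\rho(A)-\rho(B)\big)\ge b\,d(S).\tag{1}$$

In particular, $U_S=\{0\}$ if $|S|>N-b$. This also proves the claimed inequality for $\ell>N-b$.

**Adding one point.** Fix $S$ with $|S|=\ell<N-b$, and put $\nu=N-\ell$. Let $S'=S\cup\{j\}$ for a uniform $j\notin S$. If $j\notin C(S)$, then $U_{S'}=U_S$. Otherwise the dimension drops by one. By (1),

$$\mathbb E\,d(S')\le(1-b/\nu)\,d(S).\tag{2}$$

Let $\Pi$ be the orthogonal projection onto $U_S$, and let $h=\Pi\mathbf 1$. For $j\in C(S)$, the space $U_{S'}$ is the orthogonal complement of $\Pi e_j$ within $U_S$, and $|\Pi e_j|^2=\Pi_{jj}>0$. Therefore

$$r(S)-r(S')=\frac{h_j^2}{\Pi_{jj}}\ge2b\,h_j-b^2\,\Pi_{jj}.$$

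Over $j\in C(S)$, the $h_j$ sum to $r(S)$ and the $\Pi_{jj}$ sum to $d(S)$. Thus

$$\mathbb E\,r(S')\le\Big(1-\frac{2b}{\nu}\Big)r(S)+\frac b\nu\cdot b\,d(S).\tag{3}$$

If $\nu<2b$, we use a different bound. In this case (1) gives $d(S)\le1$. Either $r(S)=0$, or $U_{S'}=\{0\}$ with probability at least $b/\nu$. So

$$\mathbb E\,r(S')\le(1-b/\nu)\,r(S).\tag{4}$$

**Induction.** Let $\mu_\ell$ be the larger of $\operatorname{avg}_{|S|=\ell}r(S)$ and $b\operatorname{avg}_{|S|=\ell}d(S)$. Then $\mu_0\le|A|$.

If $S$ is a uniform $\ell$-set, then $S'$ is a uniform $(\ell+1)$-set. Average (2), together with (3) when $\nu\ge2b$ and (4) when $\nu<2b$. The coefficients used are nonnegative, so $\mu_{\ell+1}\le(1-b/\nu)\mu_\ell$. For $\ell\le N-b$, it follows that

$$\mu_\ell\le|A|\prod_{s=0}^{\ell-1}\frac{N-s-b}{N-s}=|A|\,\frac{\binom{N-b}{\ell}}{\binom N\ell}.\qquad\blacksquare$$

### A.2 Theorem 1

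#### Statement 1

Apply Lemma 1 to the weight vectors and the set $I$. Put $m=N-b$ and $Y_A=\operatorname{avg}_{i\in A}Y_i$.

For any $P$, any $x\in\Omega^N$ and any $\eta\in\mathcal H$, we have

$$\big(\langle Q_SY_i(x),\eta\rangle_{\mathcal H}\big)_{i\in A}\in U_S.\tag{5}$$

To see this, take $c_t=\langle Q_Sg_t(x),\eta\rangle_{\mathcal H}$ in the definition of $U_S$. The entries with $i\in S$ vanish by (H1).

**Constructing $Z$.** Fix any $o\in\Omega$, and apply (H1) and (5) with $P$ equal to the point mass at $o$. Since $U_S=\{0\}$ for $|S|>m$, we obtain an identity on all of $\Omega^N$:

$$Y_A(x)=\sum_{|S|\le m}h_S(x_S).$$

Each $h_S$ is bounded and measurable. It is a finite signed sum of values of $Y_A$ with some coordinates set to $o$. Define

$$Z(x_1,\dots,x_m)=\sum_{|S|\le m}\operatorname{avg}_{\iota}\,h_S\big((x_{\iota(j)})_{j\in S}\big),$$

where $\iota$ ranges over the injections $S\to[m]$. This learner is symmetric in its $m$ inputs. Averaging it over all orders of the $N$ points turns each $\iota$ into a uniform injection $S\to[N]$. Hence

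$$\operatorname{Sym}Z=\operatorname{Sym}Y_A.\tag{6}$$

**Comparing norms.** Now let $P$ be arbitrary, and fix $0\le\ell\le m$. By symmetry there is a symmetric kernel $z_\ell$ such that $Q_SZ=z_\ell(x_S)$ for all $\ell$-sets $S\subseteq[m]$. For the other $\ell$-sets, $Q_SZ=0$. Consequently, for every $\ell$-set $S\subseteq[N]$,

$$W_\ell(Z)=\binom m\ell\|z_\ell\|^2,\qquad Q_S\operatorname{Sym}Z=\frac{\binom m\ell}{\binom N\ell}z_\ell(x_S).$$

The triangle inequality gives $\|Q_S\operatorname{Sym}Y_A\|\le\operatorname{avg}_{|T|=\ell}\|Q_TY_A\|$. With (6), this yields

$$\binom m\ell\|z_\ell\|\le\sum_{|T|=\ell}\|Q_TY_A\|.\tag{7}$$

Every $u\in U_T$ satisfies $\langle\mathbf 1,u\rangle^2\le r(T)|u|^2$. Apply this to (5), sum over an orthonormal basis of $\mathcal H$, and integrate over $x$. We get

$$\|Q_TY_A\|^2\le\frac{r(T)}{|A|}\operatorname{avg}_{i\in A}\|Q_TY_i\|^2 .$$

Substitute this into (7). Cauchy–Schwarz and Lemma 1 give

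$$\binom m\ell^2\|z_\ell\|^2\le\Bigg(\sum_{|T|=\ell}\frac{r(T)}{|A|}\Bigg)\operatorname{avg}_{i\in A}W_\ell(Y_i)\le\binom m\ell\operatorname{avg}_{i\in A}W_\ell(Y_i).$$

So $W_\ell(Z)\le\operatorname{avg}_{i\in A}W_\ell(Y_i)$. This also holds for $\ell>m$, where $W_\ell(Z)=0$. Summing over $\ell$ gives $\|Z\|^2\le\operatorname{avg}_{i\in A}\|Y_i\|^2$.

For symmetric $F$, (6) gives $\langle Z,F\rangle=\langle Y_A,F\rangle=\operatorname{avg}_{i\in A}\langle Y_i,F\rangle$. Expanding the squares proves the statement.

#### Statement 2

Suppose that $bn$ points have error below $\Delta_F(b)$, and take them as $I$. Statement 1 gives a function of $N-b$ points whose error is below $\Delta_F(b)$. This is impossible, since $E_{N-b+1}\cdots E_NF$ is the orthogonal projection of $F$ onto such functions.

#### Statement 3

When $N=bn$, Statement 2 gives the lower bound. For the upper bound, take folds $B_1,\dots,B_n$ and members $g_t=(\prod_{j\in B_t}E_j)F$. By the symmetry of $F$, every ablation has error $\Delta_F(b)$. $\blacksquare$

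### A.3 Lemma 2

**Passing to independent coordinates.** Draw $a\in[N]^k$ and $c\in[N]^\ell$ independently and uniformly. Let $D$ be a uniform $k$-set containing the entries of $a$. Independently, let $S$ be a uniform $\ell$-set containing the entries of $c$. Then $D$ and $S$ are independent and uniform. Define

$$K(a,c)=\mathbb E[M(D,S)\mid a,c],\qquad K^\circ(a,c)=K(a,c)-\mathbb E_{a'}K(a',c).$$

The function $K$ is symmetric within $a$ and within $c$, and it vanishes when $a$ and $c$ share an entry. Its mean is $\tau_0=\operatorname{avg}M$.

The matrix $K^\circ$ is obtained from $M$ by left and right multiplication, so it has rank at most $n$. Also $K^\circ=\mathbb E[M^\circ(D,S)\mid a,c]$. By Jensen's inequality, it suffices to prove that $\mathbb E(K^\circ)^2\ge\gamma(k,\ell)\tau_0^2/n$.

**Computing traces.** The Hoeffding decomposition in the $k+\ell$ independent coordinates has the form

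$$K(a,c)=\sum_{J\subseteq[k],\ J'\subseteq[\ell]}\kappa_{|J|,|J'|}(a_J,c_{J'}).$$

Each kernel is symmetric within its two groups of arguments and has mean zero in each argument. For $1\le j\le\min(k,\ell)$, let $\tau_j=\mathbb E\,\kappa_{j,j}(z,z)$, with $z$ uniform in $[N]^j$.

Fix $1\le p\le\min(k,\ell)$. Set $c_s=a_s$ for $s\le p$, and keep all other coordinates independent. Then $K(a,c)=0$. A term of the decomposition has mean zero unless $J=J'\subseteq[p]$, because otherwise some variable occurs in exactly one of its arguments. Therefore

$$\sum_{j=0}^p\binom pj\tau_j=0 .$$

Induction on $p$ gives $\tau_j=(-1)^j\tau_0$.

**Using the rank.** For $1\le j\le\min(k,\ell)$, let $\mathcal B_j$ be an orthonormal basis of the symmetric functions on $[N]^j$ that have mean zero in each argument. For $\phi\in\mathcal B_j$, put

$$e_\phi(a)=\binom kj^{-1/2}\sum_{|J|=j}\phi(a_J),\qquad f_\phi(c)=\binom\ell j^{-1/2}\sum_{|J'|=j}\phi(c_{J'}).$$

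As $j$ and $\phi$ vary, the $e_\phi$ are orthonormal, and so are the $f_\phi$. Each $e_\phi$ has mean zero, so $K$ and $K^\circ$ have the same inner product with $e_\phi\otimes f_\phi$.

The integral operator with kernel $\kappa_{j,j}$ has trace $\tau_j$ and is supported on the span of $\mathcal B_j$. Hence

$$\sum_{\phi\in\mathcal B_j}\langle K^\circ,e_\phi\otimes f_\phi\rangle=\sqrt{\binom kj\binom\ell j}\sum_{\phi\in\mathcal B_j}\langle\kappa_{j,j},\phi\otimes\phi\rangle=\sqrt{\binom kj\binom\ell j}\;\tau_j .$$

Take absolute values and sum over $j$. Since both families are orthonormal, the sum of all $|\langle K^\circ,e_\phi\otimes f_\phi\rangle|$ is at most the nuclear norm of the integral operator $K^\circ$. An operator of rank at most $n$ has nuclear norm at most $\sqrt n$ times its Hilbert–Schmidt norm. Thus

$$\sqrt{\gamma(k,\ell)}\,|\tau_0|\le\sqrt{n\,\mathbb E(K^\circ)^2}.\qquad\blacksquare$$

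### A.4 Theorem 2

#### Statement 1

Fix $\ell\ge1$ with $W_\ell(G)>0$. Since $G$ is symmetric, $w=\|Q_SG\|$ is the same for all $\ell$-sets $S$, and $W_\ell(G)=\binom N\ell w^2$. Define

$$M(D,S)=\langle Y_D,Q_SG\rangle/w .$$

This matrix has rank at most $n$. By (H1) and (H2), it vanishes when $D$ meets $S$.

The function $G_\ell=\sum_{|S|=\ell}Q_SG$ is symmetric, so $\langle\bar Y,G_\ell\rangle=\langle G,G_\ell\rangle=W_\ell(G)$. It follows that $\operatorname{avg}M=w$. By Cauchy–Schwarz, $|M^\circ(D,S)|\le\|Q_S(Y_D-\bar Y)\|$. Lemma 2 therefore gives

$$\operatorname{avg}_DW_\ell(Y_D-\bar Y)\ge\frac{\gamma(k,\ell)}{n}W_\ell(G).\tag{8}$$

This is trivially true when $W_\ell(G)=0$. Sum (8) over $\ell$ and use the identity

$$\operatorname{avg}_D\|Y_D-Y_0\|^2=\operatorname{avg}_D\|Y_D-\bar Y\|^2+\|\bar Y-Y_0\|^2.\tag{9}$$

#### Statement 2

Take $Y_0=F$ in (9). Since $\operatorname{Sym}$ is a contraction that fixes $F$, we have $\|\bar Y-F\|\ge\|G-F\|$. Write $s_\ell=\sqrt{W_\ell(G)}$ and $y_\ell=\sqrt{W_\ell(F)}$. By (8) and the triangle inequality at each order,

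$$\operatorname{avg}_D\|Y_D-F\|^2\ge\sum_{\ell\ge1}\Big(\frac{\gamma(k,\ell)}n s_\ell^2+(s_\ell-y_\ell)^2\Big).$$

The minimum of the $\ell$th term over $s_\ell$ is $\gamma(k,\ell)\,y_\ell^2/(n+\gamma(k,\ell))$. $\blacksquare$

### A.5 Theorem 3

Let $q=k/(k+L)$ and $p=1-q$. Form the splits $T_1,\dots,T_{n-1}$ by including each point independently with probability $p$, and let $T_n=\emptyset$. Define

$$g_t=\sum_{S\subseteq T_t}p^{-|S|}Q_SF .$$

This learner depends only on the points in $T_t$. Let $Y_D$ be the average of the members with $T_t\cap D=\emptyset$. There are $s+1$ of them, where $s\sim\operatorname{Bin}(n-1,q^k)$.

Write $Y_D=\sum_Sc_SQ_SF$. Then $c_\emptyset=1$, and by (H2),

$$\|Y_D-F\|^2=\sum_{1\le|S|\le L}(c_S-1)^2\|Q_SF\|^2 .$$

If $S$ meets $D$, then $c_S=0$. For a uniform $D$, this has probability at most $kL/N$.

Otherwise, put $\pi=p^{|S|}$. Given $s$, we have $c_S=\xi/(\pi(s+1))$ with $\xi\sim\operatorname{Bin}(s,\pi)$. Therefore

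$$\mathbb E[(c_S-1)^2\mid s]=\frac{1+s(1-\pi)/\pi}{(s+1)^2}\le\frac1{\pi(s+1)} .$$

Since $\mathbb E[1/(s+1)]=(1-(1-q^k)^n)/(nq^k)$, we obtain

$$\mathbb E(c_S-1)^2\le\frac1{nq^kp^L}=\frac{\beta(k,L)}n .$$

The claimed error bound thus holds in expectation over the splits, and hence for some choice of them.

For the last assertion we use [14, Chapter 10, Lemma 7]. It states that if $0<\lambda<1$ and $\lambda m$ is an integer, then

$$\binom m{\lambda m}\ge\frac{\lambda^{-\lambda m}(1-\lambda)^{-(1-\lambda)m}}{\sqrt{8m\lambda(1-\lambda)}} .$$

Taking $m=k+L$ and $\lambda=q$ gives $\beta(k,L)\le\sqrt{8\min(k,L)}\binom{k+L}k$. Finally, $\binom{k+L}k\le\gamma(k,L)+1\le2\gamma(k,L)$. $\blacksquare$
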